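# Iteration counts of the MM algorithm for quantile regression with varying coefficients and censored data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Average-case complexity; Inverse probability weighting; Iteratively reweighted least squares; MM algorithm; Newton's method

## Abstract

The majorize–minimize (MM) algorithm of Hunter and Lange computes regression quantiles by iteratively reweighted least squares. We determine its iteration count on random data to first order. Let $N$ be the expected number of the $n$ observations that receive weight, and let $\delta$ be the perturbation added to the absolute residuals. We assume a fixed number of bounded continuous covariates, bounded weights, and a response density that is positive and Lipschitz over the range of the fitted values. From a nonrandom starting value away from the solution, the algorithm then needs $\{1/2+o_p(1)\}\log N\cdot\log\min(N,1/\delta)$ iterations to come within $N^{-1/2}$ of the exact estimator. This holds for all $0\le\delta\le N^{-1/2}/\log^2N$, and so covers the unperturbed algorithm. Kernel weights and uniformly consistent rank-based censoring weights are allowed, provided that $N\ge n^{2/3+c}$ for some $c>0$. The constant does not depend on the quantile level, the design, the error law or the censoring law, because the algorithm follows Newton's method with step length $1/\log\min(N,1/\delta)$. When $N\delta\to\infty$, the result is uniform in the starting value. When $N\delta$ is polynomially small it is not: already for a sample quantile, some starting values need polynomially many iterations.

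## 1. Introduction

The regression quantiles of Koenker and Bassett (1978) minimize a piecewise linear function, and one of the oldest ways to compute them is to solve a sequence of weighted least squares problems. Schlossmacher (1973) did so for the median, weighting each observation by the reciprocal of its current absolute residual. Hunter and Lange (2000) treated every quantile level, added a perturbation $\delta>0$ to the absolute residuals, and proved that the resulting majorize–minimize (MM) algorithm converges. The algorithm needs only a least squares routine, and it has been carried over to penalized and composite quantile regression (Pietrosanu et al., 2021) and to censored data (De Backer et al., 2019). See Cheng and Kuk (2024) and Heng et al. (2025) for recent developments. Xie et al. (2015) built their varying-coefficient method for censored data on it. They start the algorithm at zero, take $\delta$ far below $1/n$, and rerun it at every value of the effect modifier. The cost of their method is therefore governed by the number of iterations.

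Existing theory says little about this number. Osborne (1985) studied the local rate of reweighted least squares at the solution, and Beck (2015) gave a sublinear bound for a smoothed scheme. Linear rates were obtained by Daubechies et al. (2010), Mukhoty et al. (2019), Kümmerle et al. (2021) and Peng et al. (2022). These concern sparse signals or sparse corruptions and use a decreasing sequence of perturbations. In quantile regression with a continuous response, by contrast, only as many residuals vanish as there are parameters. Straszak and Vishnoi (2022) and Ene and Vladu (2019) proved polynomial worst-case bounds for modified algorithms, and the former also showed that the unmodified one can fail from some starting points. Probabilistic running times are known for other quantile regression methods, including interior point methods with preprocessing (Portnoy and Koenker, 1997) and smoothed Newton iterations (Chen et al., 2019). To our knowledge, no bound polylogarithmic in the sample size has been proved for the MM algorithm on such data.

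We find the iteration count itself. Let $N$ be the expected number of uncensored observations in the kernel window, and fix $0<a<1$. We show that coming within $N^{-a}$ of the exact estimator takes

$$\{a+o_p(1)\}\,\log N\cdot\log\min(N,1/\delta)$$

iterations, for every $\delta$ between $0$ and $N^{-a}/\log^2N$. The main restrictions are a fixed number of bounded continuous covariates, a positive Lipschitz density over the fitted range, a nonrandom start away from the solution, and $N^{2-a}\ge n^{1+c}$ for some $c>0$. The weights must be bounded and uniformly consistent, and may depend on the observed times through their ranks. With the perturbation used by Xie et al. (2015), statistical accuracy $N^{-1/2}$ is thus reached after about $\tfrac12\log^2N$ iterations, and not before.

The formula has a simple source. The expected reciprocal of an absolute residual diverges logarithmically, with a coefficient proportional to the density at zero. The least squares matrix is therefore the Hessian of the population check loss multiplied by a logarithm, and the algorithm is a damped Newton method.

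The difficulty lies in proving this when $\delta$ is much smaller than $1/N$. One residual close to zero can then dominate the matrix and stall the iteration. No argument that is uniform in the starting value can exclude this, for we show that some starting values stall for polynomially many steps. Our proof instead moves a few observations so that the latest iterate shifts while all earlier iterates stay exactly where they were. It follows that the residuals at the latest iterate are, up to a constant factor, no more concentrated near zero than if that iterate were independent of the data. The resulting bound has the form of a Wegner (1981) estimate. Using the density of the input to rule out near-degeneracy is also the theme of smoothed analysis (Spielman and Teng, 2004).

Section 2 describes the estimator and the algorithm. Section 3 gives the iteration count and examines the role of the starting value. Section 4 shows that lengthening the step removes one logarithm when $N\delta\to\infty$. The technical conditions and all proofs are in the Appendix.

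## 2. Varying-coefficient quantile regression

### 2.1. Model specification

Let $T$ be a response, $\mathbf X\in\mathbb R^p$ a covariate vector and $U$ a scalar effect modifier. The varying-coefficient model for the $\tau$-quantile, $0<\tau<1$, is

$$Q_\tau(T\mid\mathbf X,U)=\mathbf X^T\mathbf a_\tau(U).$$

The response is right censored by a time $C$ with conditional survival function $G(\cdot\mid\mathbf X,U)$. We observe $n$ independent copies of $(\mathbf X,U,V,\Delta)$, where $V=\min(T,C)$ and $\Delta=I(T\le C)$.

Fix a point $u_0$, a kernel $K$ and a bandwidth $h$. Given an estimator $\widehat G$ of $G$, put

$$\mathbf Z_i=\Big(\mathbf X_i^T,\ \mathbf X_i^T\frac{U_i-u_0}{h}\Big)^T\in\mathbb R^m,\qquad W_i=\frac{\Delta_iK\{(U_i-u_0)/h\}}{\widehat G(V_i\mid\mathbf X_i,U_i)}.$$

With $r_i(\theta)=V_i-\mathbf Z_i^T\theta$ and $\rho_\tau(r)=r\{\tau-I(r<0)\}$, the estimator of Xie et al. (2015) is a minimizer $\widehat\theta$ of

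$$L_0(\theta)=\sum_iW_i\rho_\tau\{r_i(\theta)\}.\tag{2.1}$$

We have divided the slope columns by $h$, which does not change the fitted values at any iteration.

Call observation $i$ *active*, and write $A_i=1$, if $\Delta_iK\{(U_i-u_0)/h\}>0$. All sums over $i$ run over active observations. The effective sample size is $N=nP(A=1)$, which is typically of order $nh$. Our arguments use only the form (2.1). They do not require the model to be correct, and they include linear quantile regression ($\mathbf Z=\mathbf X$, $K\equiv1$) and uncensored data ($\Delta\equiv\widehat G\equiv1$).

Let $w$ be the weight with the true $G$ in place of $\widehat G$, and let $E_A$ denote expectation given $A=1$. The population loss and its Hessian are

$$R(\theta)=E_A\big[w\{\rho_\tau(V-\mathbf Z^T\theta)-\rho_\tau(V)\}\big],\qquad\Gamma(\theta)=\nabla^2R(\theta).$$

Let $\theta^*$ minimize $R$. We consider starting values in

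$$\Theta_0=\{\theta:\ c_0\le R(\theta)-R(\theta^*)\le\varpi\},$$

where $0<c_0<\varpi$ are the constants in the technical conditions.

### 2.2. MM algorithm

For $\delta\ge0$, define

$$H_\delta(\theta)=\sum_i\frac{W_i\mathbf Z_i\mathbf Z_i^T}{\delta+|r_i(\theta)|},\qquad S_\delta(\theta)=\sum_iW_i\mathbf Z_i\Big\{\frac{r_i(\theta)}{\delta+|r_i(\theta)|}+2\tau-1\Big\},$$

with $0/0=0$ in $S_0$. The MM iteration is

$$\theta^{k+1}=\theta^k+H_\delta(\theta^k)^{-1}S_\delta(\theta^k).\tag{2.2}$$

If the matrix is singular, or if $\delta=0$ and an active residual vanishes, we set $\theta^{k+1}=\theta^k$. For $\delta=0$ and $\tau=1/2$, this is Schlossmacher's algorithm.

The perturbed loss

$$L_\delta(\theta)=\sum_iW_i\Big[\rho_\tau\{r_i(\theta)\}-\frac\delta2\log\{\delta+|r_i(\theta)|\}\Big]$$

is convex with gradient $-S_\delta/2$. The function $x\mapsto\sqrt x-\delta\log(\delta+\sqrt x)$ is concave. Hence $L_\delta$ lies below the quadratic that touches it at $\theta^k$ and has Hessian $H_\delta(\theta^k)/2$ (Hunter and Lange, 2000). Step (2.2) minimizes this quadratic, so

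$$L_\delta(\theta^{k+1})\le L_\delta(\theta^k)-\tfrac14S_\delta(\theta^k)^TH_\delta(\theta^k)^{-1}S_\delta(\theta^k).\tag{2.3}$$

## 3. Asymptotic properties of the algorithm

### 3.1. Asymptotic results

Throughout, $m$ is fixed, $n\to\infty$, $\delta$ may depend on $n$, and

$$\ell=\log\min(N,1/\delta),$$

so that $\ell=\log N$ when $\delta=0$.

The technical conditions (C.1)–(C.5) are stated in the Appendix. The first three require bounded covariates, bounded and uniformly consistent weights, and a response density that is positive and Lipschitz over the fitted range. Condition (C.4) says that the weights depend on the observed times only through their ranks. Condition (C.5) says that $\mathbf Z$ does not concentrate near any hyperplane through the origin, which excludes discrete covariates other than an intercept.

**Theorem 1** (*Iteration count*). *Assume (C.1)–(C.5). Let $0<a<1$, and suppose that*

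$$0\le\delta\le N^{-a}/\log^2N,\qquad N^{2-a}\ge n^{1+3\gamma}\quad\text{for some fixed }\gamma>0.$$

*Let $\theta^0\in\Theta_0$ be nonrandom. Then, for every $0<\eta<1$,*

$$N^a\min_{k\le(1-\eta)a\ell\log N}|\theta^k-\widehat\theta|\to\infty\qquad\text{and}\qquad N^a\sup_{k\ge(1+\eta)a\ell\log N}|\theta^k-\widehat\theta|\to0$$

*in probability.*

**Theorem 2** (*Newton flow*). *Under the assumptions of Theorem 1, for every fixed $t>0$,*

$$\max_{k\le t\ell}\big|\nabla R(\theta^k)-e^{-k/\ell}\nabla R(\theta^0)\big|\to0$$

*in probability.*

The equation $\nabla R\{\theta(t)\}=e^{-t}\nabla R(\theta^0)$ defines the continuous Newton flow $\dot\theta=-\Gamma(\theta)^{-1}\nabla R(\theta)$. Each MM iteration thus advances this flow by time $1/\ell$, on average. The Hessian cancels, which explains why the count in Theorem 1 involves no feature of the distribution.

**Remark 1.** Take $a=1/2$ and $N\asymp nh$. The condition on $N$ then holds if $h\ge n^{-1/3+c}$ for some $c>0$, and in particular for the usual $h\asymp n^{-1/5}$. An iterate taken after $(1+\eta)\tfrac12\ell\log N$ steps differs from $\widehat\theta$ by $o_p(N^{-1/2})$, and so shares any limit distribution that $\widehat\theta$ has at that scale. An iterate taken before $(1-\eta)\tfrac12\ell\log N$ steps is not within $O_p(N^{-1/2})$ of $\widehat\theta$. When $N\asymp n$, every $a<1$ is allowed.

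**Remark 2.** Xie et al. (2015) choose the perturbation from $\delta n|\log\delta|=10^{-6}$. Then $\ell=\log N$, and the count for $a=1/2$ is $\tfrac12\log^2N$. The largest perturbation allowed by Theorem 1 gives $\tfrac14\log^2N$. Over this whole range, the choice of $\delta$ changes the leading term by at most a factor of two.

**Remark 3.** Theorem 1 does not describe the final approach to $\widehat\theta$ at distances of order $1/N$ or less. It also does not cover growing dimension, the composite loss, or unbounded resampling weights. It is a first-order result on a logarithmic scale, and we make no claim about its numerical accuracy in small samples.

### 3.2. Arbitrary starting values

The next theorem shows that the starting value can be allowed to depend arbitrarily on the data when $\delta$ is above $1/N$, and that this is impossible somewhat below $1/N$.

**Theorem 3.** *(a) Assume only (C.1)–(C.3). Let $0<a<1$, $\delta\le N^{-a}/\log^2N$ and $N\delta\to\infty$. Then the conclusions of Theorems 1 and 2 hold simultaneously for all $\theta^0\in\Theta_0$.*

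*(b) Consider a sample quantile, so that $m=1$, $\mathbf Z_i=W_i=1$ and $N=n$, with a fixed law satisfying (C.1)–(C.3). Let $[x_0,x_1]\subset\Theta_0$ be a fixed interval of positive length to the left of $\theta^*$, and let $0<\delta\le1/N$. There is a constant $c>0$ such that, with probability tending to one, some starting value satisfies*

$$\theta^k\in[x_0,x_1]\quad\text{for all }0\le k\le c\min\Big(\frac1{N\delta},\frac N{\log N}\Big).$$

Part (a) allows discrete covariates and weights that are not based on ranks. By part (b), the uniform statement is false when $N\delta\log^2N\to0$. For example, with $\delta=N^{-2}$ a prescribed starting value reaches accuracy $N^{-1/2}$ in about $\tfrac12\log^2N$ iterations. On the same data, another starting value is still a fixed distance away after $cN/\log N$ iterations.

## 4. A lengthened-step approach

Since the MM step is too short by the known factor $\ell$, it is natural to use

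$$\theta^{k+1}=\theta^k+\ell\,H_\delta(\theta^k)^{-1}S_\delta(\theta^k).\tag{4.1}$$

One such step costs the same as an MM step.

**Theorem 4.** *Under the assumptions of Theorem 3(a), there are a fixed $\varrho>0$ and a sequence $k_n=o(\log N)$ with the following property. With probability tending to one, from every starting value within $\varrho$ of $\widehat\theta$, iteration (4.1) satisfies $|\theta^k-\widehat\theta|\le N^{-a}$ for all $k\ge k_n$.*

By Theorem 3(a), $O(\log N)$ ordinary steps bring any starting value in $\Theta_0$ within $\varrho$ of $\widehat\theta$. Switching then to (4.1) reduces the total from order $\log^2N$ to order $\log N$. Smoothed Newton iterations can be faster still (Chen et al., 2019). The point of Theorem 4 is that the matrix already formed by the MM algorithm serves as a Hessian estimate.

## Appendix

Write $\Xi=(\mathbf X,U,\Delta)$, $w=w(\Xi,V)$, and $P_A$ for probability given $A=1$. The quantities $\mathbf Z$, $A$, $w$ and $R$ may change with $n$. The constants $0<c_0<\varpi$ and $M_0\ge1$ do not. We use the following conditions.

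(C.1) $N\ge n^{c_0}$, and $V$ has a density bounded by $M_0$. On $\{A=1\}$, we have $c_0\le|\mathbf Z|\le M_0$, and $V$ has a conditional density $f(\cdot\mid\Xi)\le M_0$.

(C.2) $W_i\ge0$, $0\le w\le M_0$, and $\max_{i:A_i=1}|W_i-w(\Xi_i,V_i)|\to0$ in probability.

(C.3) $R$ has a minimizer $\theta^*$, and a fixed compact convex set $\Theta$ contains $\{\theta:R(\theta)\le R(\theta^*)+2\varpi\}$. On $\{A=1\}$, the functions $f(\cdot\mid\Xi)$ and $w(\Xi,\cdot)$ are $M_0$-Lipschitz on the interval $\{\mathbf Z^T\theta+t:\theta\in\Theta,\ |t|\le c_0\}$, and $f\ge c_0$ there. For $\theta\in\Theta$,

$$\Gamma(\theta)=E_A\big[\mathbf Z\mathbf Z^Tw(\Xi,\mathbf Z^T\theta)f(\mathbf Z^T\theta\mid\Xi)\big]\ge c_0\mathbf I.$$

(C.4) $(W_1,\dots,W_n)$ is a measurable function of $\Xi_1,\dots,\Xi_n$ and the ranks of $V_1,\dots,V_n$.

(C.5) $P_A(|\mathbf Z^Te|\le t)\le M_0t^{c_0}$ for all unit vectors $e$ and all $t>0$.

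**Remark 4.** For a bounded kernel, (C.2) holds if $G$ is bounded away from zero on the support of $T$ and $\widehat G$ is uniformly consistent there. No rate is needed. Condition (C.4) holds for the Kaplan–Meier estimator, its kernel-weighted version, and the Cox estimator with the Breslow baseline. Condition (C.5) holds if the nonconstant components of $\mathbf X$ are bounded with a bounded conditional density given $U$, the kernel has compact support, and the law of $(\mathbf X,(U-u_0)/h)$ given $A=1$ has a bounded density relative to that of $\mathbf X$ given $U$ times Lebesgue measure. Indeed, $\mathbf Z^Te=\mathbf X^T\{e_1+e_2(U-u_0)/h\}$, and the vector in braces has norm at least $t^{1/2}$ outside an event of probability $O(t^{1/2})$.

Below, $c$ and $M$ are positive constants that may change from line to line, and $n$ is large. Put

$$\Lambda=\log N,\qquad\varepsilon=N^{-a},\qquad\varepsilon_1=\varepsilon/\sqrt\Lambda,\qquad s=\Lambda^4/N,\qquad g=S_0/(2N).$$

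We always assume $\delta\le\varepsilon/\Lambda^2$, so that $a\Lambda\le\ell\le\Lambda$. Let $\Gamma(\theta,\theta')$ be the average of $\Gamma$ over the segment from $\theta$ to $\theta'$. By (C.3), $\Gamma$ is bounded and Lipschitz on $\Theta$.

**Lemma A.1.** *Assume (C.1)–(C.3). There are $\eta_n\to0$ and an event $\Omega$ with $P(\Omega)\to1$ on which the following hold.*

*(a) For all $\theta\in\mathbb R^m$ and $t\ge0$, at most $M(Nt+\Lambda)$ active observations have $|r_i(\theta)|\le t$.*

*(b) For all $\theta\in\mathbb R^m$, $|S_\delta(\theta)/(2N)-g(\theta)|\le M\varepsilon/\Lambda$.*

*(c) For all $\theta,\theta'\in\Theta$, we have $|g(\theta)+\nabla R(\theta)|\le\eta_n$ and*

$$|g(\theta')-g(\theta)+\Gamma(\theta,\theta')(\theta'-\theta)|\le\eta_n|\theta'-\theta|+s.$$

*(d) For all $\theta\in\Theta$ and $1/N\le\delta'\le\varepsilon$,*

$$\Big\|\frac{H_{\delta'}(\theta)}{2N\log(1/\delta')}-\Gamma(\theta)\Big\|\le\eta_n+\frac M{N\delta'}.$$

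**Proof.** We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of sets of bounded VC dimension, with probability at least $1-1/n$, every set of probability $q$ contains $nq+O\{(nq\log n)^{1/2}+\log n\}$ sample points.

Let $B$ be any intersection of at most four half-spaces in $(\mathbf Z,V)$, and let $\zeta$ be one of the functions $1$, $w$, $wZ_j$, $wZ_jZ_l$. Apply the inequality to the sets $\{A=1\}\cap B\cap\{\pm\zeta>t\}$ and integrate over $t$. Since $\log n\le M\Lambda$, we obtain, simultaneously for all $B$ and $\zeta$,

$$\Big|\sum_i\zeta_iI_B(\mathbf Z_i,V_i)-NE_A(\zeta I_B)\Big|\le M\big[\{NP_A(B)\Lambda\}^{1/2}+\Lambda\big].\tag{A.1}$$

Let $\Omega$ be the event that (A.1) holds and that the maximum in (C.2) is at most a suitable sequence tending to zero.

Part (a) follows from $P_A(|r|\le t)\le2M_0t$.

For (d), write $(\delta'+|r|)^{-1}=\int_0^\infty I(|r|\le t)(\delta'+t)^{-2}dt$. By (A.1), the sum $\sum_i\zeta_i/(\delta'+|r_i|)$ differs from its expectation by at most $M\{(N\Lambda/\delta')^{1/2}+\Lambda/\delta'\}$. Taking $\zeta=1$ gives

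$$\sum_i\{\delta'+|r_i(\theta)|\}^{-1}\le MN\Lambda\qquad(\theta\in\mathbb R^m,\ \delta'\ge1/N).\tag{A.2}$$

For $\theta\in\Theta$, the Lipschitz property of $wf$ gives

$$E_A\big[w\mathbf Z\mathbf Z^T/(\delta'+|r|)\big]=2\log(1/\delta')\,\Gamma(\theta)+O(1).$$

By (A.2), replacing $w$ by $W_i$ costs $o(N\Lambda)$. Since $\log(1/\delta')\ge a\Lambda$, part (d) follows.

For (b), note that $|S_\delta-S_0|\le M\sum_i\delta'/(\delta'+|r_i|)$ with $\delta'=\varepsilon/\Lambda^2$, and use (A.2).

The first claim in (c) follows from (A.1) applied to half-spaces. For the second, the signs of $r_i(\theta)$ and $r_i(\theta')$ differ only on a bounded number of intersections of two half-spaces, each of $P_A$-probability at most $M|\theta'-\theta|$. With the weights $w$, the expectation of $g(\theta')-g(\theta)$ is $-\Gamma(\theta,\theta')(\theta'-\theta)$. The deviation from it is at most

$$M\{(|\theta'-\theta|\Lambda/N)^{1/2}+\Lambda/N\}\le M|\theta'-\theta|/\Lambda+M\Lambda^2/N.$$

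Replacing $w$ by $W_i$ costs $o(1)(|\theta'-\theta|+\Lambda/N)$. □

We distinguish two cases, which may overlap. In *Case I*, $N\delta\to\infty$, and we call every step *regular*. In *Case II*, $\delta\le s$, and we call step $k$ regular if $D(\theta^k)\le N\sqrt\Lambda$, where

$$D(\theta)=\sum_i\frac{I\{|r_i(\theta)|\le s\}}{|r_i(\theta)|}.$$

Write $g_k=g(\theta^k)$ and $k^*=\min\{k:|g_k|\le\varepsilon_1\}$.

**Lemma A.2.** *Assume (C.1)–(C.3) and either case. There is $\eta_n'\to0$ such that the following hold on $\Omega$, for every $\theta^0\in\Theta_0$ and every minimizer $\widehat\theta$.*

*(a) All iterates and $\widehat\theta$ lie in $\Theta$, and $c\le|g_0|\le M$.*

*(b) $|g(\widehat\theta)|\le s$, and $c|\theta-\widehat\theta|-2s\le|g(\theta)|\le M|\theta-\widehat\theta|+2s$ for $\theta\in\Theta$.*

*(c) $|\theta^k-\widehat\theta|\le M\varepsilon_1$ for all $k\ge k^*$.*

*(d) For $k<k^*$, we have $|g_{k+1}-g_k|\le M|g_k|/\ell$. If step $k$ is also regular, then*

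$$|g_{k+1}-(1-1/\ell)g_k|\le\eta_n'|g_k|/\ell.$$

**Proof.** (a) Integrate Lemma A.1(b,c) along segments. This shows that $\{L_\delta(\theta)-L_\delta(\theta^*)\}/N$ is uniformly within $o(1)$ of $R(\theta)-R(\theta^*)$ on $\Theta$, and the same holds for $L_0$. By convexity, both normalized losses are at least $2\varpi-o(1)$ outside $\{R\le R(\theta^*)+2\varpi\}$. Since $L_\delta(\theta^k)$ is nonincreasing, the first claim follows. Convexity also gives $|\nabla R(\theta^0)|\ge c_0/\operatorname{diam}\Theta$, and hence the second.

(b) Zero is a subgradient of $L_0$ at $\widehat\theta$, and at most $M\Lambda$ residuals vanish there. Hence $|g(\widehat\theta)|\le M\Lambda/N\le s$. Now apply Lemma A.1(c).

(c) Let $\theta\in\Theta$ and $d=|\theta-\widehat\theta|$. Integrating Lemma A.1(b,c) from $\widehat\theta$ to $\theta$ gives

$$cd^2-Md\varepsilon/\Lambda\le\{L_\delta(\theta)-L_\delta(\widehat\theta)\}/N\le Md^2+Md\varepsilon/\Lambda.$$

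At step $k^*$, part (b) gives $d\le M\varepsilon_1$, so the middle term is at most $M\varepsilon_1^2$. It does not increase afterwards, and the lower bound gives the claim.

(d) In Case II, we have

$$H_s(\theta)\le H_\delta(\theta)\le H_s(\theta)+M\{N+D(\theta)\}\mathbf I.\tag{A.3}$$

For the upper bound, use $|r|^{-1}\le(s+|r|)^{-1}+s/r^2$, and note that $\sum_{|r_i|>s}s/r_i^2\le MN$ by Lemma A.1(a) on dyadic intervals. Also, $\log(1/s)/\ell\to1$ in this case.

In both cases, Lemma A.1(d) therefore gives $H_\delta(\theta^k)\ge cN\ell\,\mathbf I$. At a regular step it gives $H_\delta(\theta^k)=2N\ell\{\Gamma(\theta^k)+o(1)\}$.

For $k<k^*$, Lemma A.1(b) gives $S_\delta(\theta^k)/(2N)=g_k+O(|g_k|/\sqrt\Lambda)$. Hence $|\theta^{k+1}-\theta^k|\le M|g_k|/\ell$, and at a regular step

$$\theta^{k+1}-\theta^k=\ell^{-1}\{\Gamma(\theta^k)^{-1}g_k+o(|g_k|)\}.$$

Insert these in Lemma A.1(c). The claims follow because $\Gamma(\theta^k,\theta^{k+1})=\Gamma(\theta^k)+O(1/\ell)$ and $s=o(\varepsilon_1/\ell)$. □

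It remains to show that few steps are irregular in Case II. The next lemma supplies the observations that we shall move. Put

$$k_0=\lceil2\Lambda^2\rceil,\qquad\lambda=\Lambda^{-3/c_0},\qquad\nu=n^{-1-\gamma}.$$

**Lemma A.3.** *Assume (C.1)–(C.3) and (C.5). There is $c_1>0$ such that the following holds on $\Omega$, after removing an event of vanishing probability. For every $\theta\in\Theta$ and every list of at most $k_0$ unit vectors, there are $m$ active observations such that:*

*(i) each has $5s/4\le r_i(\theta)\le7s/4$ and $W_i\ge c_1$;*

*(ii) each has no other observed time, active or not, within $\nu$ of $V_i$;*

*(iii) each has $|\mathbf Z_i^Te|\ge\lambda$ for every $e$ in the list;*

*(iv) the determinant of their vectors $\mathbf Z_i$ has modulus at least $\lambda^m$.*

**Proof.** Since $\Gamma(\theta)\ge c_0\mathbf I$ and $wf$ is Lipschitz, $E_A\{wI(5s/4\le r\le7s/4)\}\ge cs$. By (A.1) and (C.2), the observations in this window have total weight at least $c\Lambda^4$. There are at most $M\Lambda^4$ of them, and their weights are bounded. So at least $c\Lambda^4$ observations satisfy (i), for a suitable $c_1$.

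Next we bound the number of observations in the window that violate (ii). Cover $\Theta$ by $O(N^m)$ balls of radius $s$. The window at $\theta$ is contained in the slab $\{A=1,\ |r|\le Ms\}$ at the centre of a ball containing $\theta$, and this slab has probability at most $M\Lambda^4/n$.

Suppose that $J$ observations in such a slab violate (ii). Take a maximal family of disjoint pairs $(i,i')$ with $i$ in the slab and $|V_i-V_{i'}|\le2\nu$, and let it have $t$ pairs. Each of the $J$ observations that is not covered by a pair has a covered neighbour within $\nu$. By maximality, no two uncovered ones share that neighbour. Hence $J\le4t$.

By independence and the bounded density of $V$, the probability of $t$ such pairs is at most $(M\Lambda^4n\nu)^t=(M\Lambda^4n^{-\gamma})^t$. Take $t=\lceil\Lambda/4\rceil$ and sum over the balls. With probability tending to one, at most $\Lambda$ observations in any window violate (ii).

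Finally, (A.1) and (C.5) show that, for any unit vector $e$, at most $M(Ns\lambda^{c_0}+\Lambda)\le M\Lambda$ observations in the window have $|\mathbf Z_i^Te|<\lambda$. So (ii) and (iii) exclude only $O(\Lambda^3)$ of the $c\Lambda^4$ observations. Choose $m$ of the remaining ones in turn, each with $|\mathbf Z_i^Te|\ge\lambda$ for a unit vector $e$ orthogonal to those already chosen. This gives (iv). □

From now on, $\Omega$ denotes the reduced event. Let $t_0=\Lambda^{-3}/N$, and define

$$\mathcal E_k=\Omega\cap\Big\{|g_j|>\varepsilon_1\ \text{and}\ \min_i|r_i(\theta^j)|\ge t_0\ \text{for all }j<k\Big\}.$$

**Lemma A.4.** *Under the assumptions of Theorem 1, suppose that $\delta\le s$. For every $k\le k_0$ and every measurable $\varphi\ge0$ that vanishes outside $[0,s]$,*

$$E\Big[I_{\mathcal E_k}\sum_i\varphi\{|r_i(\theta^k)|\}\Big]\le MN\int_0^s\varphi(t)\,dt,$$

*where $M$ does not depend on $k$ or $\varphi$.*

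**Proof.** For $k=0$, the iterate is nonrandom and the bound follows from $f\le M_0$.

Let $k\ge1$. Condition on $\Xi_1,\dots,\Xi_n$ and on the inactive times. The vector $y$ of active times has density $\pi(y)=\prod_if(y_i\mid\Xi_i)$. We may assume that all $n$ times are distinct.

Write $x\preceq x'$ if $x\le M\Lambda^Mx'$, and put $\xi=n^\gamma/N$ and $\mu=n^{-1-3\gamma/2}$. Since $N^2\varepsilon\ge n^{1+3\gamma}$ and $N\le n$,

$$\frac\mu\nu=n^{-\gamma/2},\qquad\frac\mu s+\frac\xi\varepsilon+\frac1{N\varepsilon}\preceq n^{-\gamma},\qquad\frac\xi{N\varepsilon}\le n^{-\gamma/2}\mu.\tag{A.4}$$

*Step 1: The iterates are separated.* Fix $y\in\mathcal E_k$. Write $b_j=\theta^j(y)$, $b=(b_1,\dots,b_k)$ and $d_j=b_{j+1}-b_j$. For $j<k$, we have $D(b_j)\le M\Lambda^4/t_0$, so (A.3) gives $\|H_\delta(b_j)\|\preceq N$. Also $|S_\delta(b_j)|\ge N\varepsilon_1$. For $j<l\le k$, inequality (2.3) and convexity give

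$$\frac{|S_\delta(b_j)|^2}{4\|H_\delta(b_j)\|}\le L_\delta(b_j)-L_\delta(b_l)\le\tfrac12|S_\delta(b_j)|\,|b_l-b_j|.$$

Therefore

$$|b_l-b_j|\succeq\varepsilon\qquad(0\le j<l\le k).\tag{A.5}$$

*Step 2: Selecting the observations to move.* Divide the real line into cells of length $\nu$, with an offset $\omega\in[0,\nu)$. Call $\omega$ *safe* for $y$ if no active time having $|r_i(b_j)|\le3s$ for some $j<k$ lies within $2\mu$ of a cell boundary. There are at most $Mk_0\Lambda^4$ such times. By (A.4), at least half of all offsets are safe for each $y\in\mathcal E_k$. It therefore suffices to prove the lemma for a fixed $\omega$, with $\mathcal E_k$ replaced by the set $\mathcal E$ of those $y\in\mathcal E_k$ for which $\omega$ is safe.

For each $j<k$, choose a set $I_j$ of $m$ active indices whose vectors $\mathbf Z_i$ have determinant at least $\lambda^m$ in modulus, and such that every $i\in I_j$ has the following properties:

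- $y_i$ is the only one of the $n$ times in its cell, and $W_i\ge c_1$;
- the midpoint of that cell lies in $[\mathbf Z_i^Tb_j+s,\ \mathbf Z_i^Tb_j+2s]$;
- $|\mathbf Z_i^T(b_l-b_j)|\ge\lambda|b_l-b_j|$ for all $0\le l\le k$.

Such a set exists by Lemma A.3. We take the first one in a fixed ordering. The choice then depends on $y$ only through the path $b$, the cells occupied by the times, and the weights. By (A.5),

$$|r_i(b_l)|\succeq\varepsilon\qquad(i\in I_j,\ l\ne j,\ 0\le l\le k).\tag{A.6}$$

In particular the sets $I_j$ are disjoint. Let $I$ be their union.

*Step 3: Shifting the last iterate.* With the weights held fixed, define for $0\le j<k$

$$\Phi_j(b,y)=\sum_iW_i\mathbf Z_i\Big\{\frac{y_i-\mathbf Z_i^Tb_{j+1}}{\delta+|y_i-\mathbf Z_i^Tb_j|}+2\tau-1\Big\}=S_\delta(b_j)-H_\delta(b_j)d_j.$$

Thus $b$ is the MM path exactly when $\Phi=(\Phi_0,\dots,\Phi_{k-1})$ vanishes.

For $v\in[-\xi,\xi]^m$, let $b^v$ be the path $b$ with $b_k$ replaced by $b_k+v$. We solve $\Phi(b^v,y+x)=0$ for a vector $x$ supported on $I$ with $\|x\|_\infty\le\mu$. Differentiation gives

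$$\frac{\partial\Phi_j}{\partial y_i}=W_i\sigma_{ij}\mathbf Z_i,\qquad\sigma_{ij}=\frac{\delta+\operatorname{sgn}\{r_i(b_j)\}\,\mathbf Z_i^Td_j}{\{\delta+|r_i(b_j)|\}^2}.$$

For $i\in I_j$, we have $s/2\le r_i(b_j)\le3s$ and $|\mathbf Z_i^Td_j|\ge\lambda|d_j|\succeq\varepsilon$, while $\delta\le s$. Hence $|\sigma_{ij}|\succeq N^2|d_j|$. The $m\times m$ matrix $B_j=\partial\Phi_j/\partial y_{I_j}$, evaluated at $(b,y)$, therefore satisfies

$$\|B_j^{-1}\|\preceq(N^2|d_j|)^{-1}.$$

As $x$ and $v$ vary over their boxes, these $\sigma_{ij}$ change by a relative amount $\preceq\mu/s+\xi/\varepsilon$. For $i\in I\setminus I_j$, (A.6) gives $|\sigma_{ij}|\preceq|d_j|/\varepsilon^2$ throughout the boxes.

Let $B$ be the block diagonal matrix with blocks $B_j$. By (A.4),

$$B^{-1}\frac{\partial\Phi}{\partial y_I}(b^v,y+x)=\mathbf I+\mathbf E,\qquad\max_{l,l'}|\mathbf E_{ll'}|\preceq n^{-\gamma}.\tag{A.7}$$

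The order of this matrix is $km\preceq1$.

At $x=0$, the only nonzero block of $\Phi(b^v,y)$ is the last one, which equals $-H_\delta(b_{k-1})v$. So, by (A.4) and (A.5),

$$\|B^{-1}\Phi(b^v,y)\|_\infty\preceq\frac{N\xi}{N^2\varepsilon}\le n^{-\gamma/2}\mu.$$

It follows that $x\mapsto x-B^{-1}\Phi(b^v,y+x)$ is a contraction of the box $\|x\|_\infty\le\mu$ into itself. The equation has exactly one solution in this box, and that solution has $\|x\|_\infty\le\mu/2$. Define $\Psi_v(y)=y+x$.

Since $\omega$ is safe, every moved time stays in its cell, and it is alone there. Hence no rank changes, and by (C.4) no weight changes. Consequently the MM path of $\Psi_v(y)$ is exactly $b^v$.

*Step 4: The map $\Psi_v$ is injective and nearly preserves probability.* From $y'=\Psi_v(y)$ and $v$, we recover $b$, the cells and the weights of $y$, and hence $I$. Two preimages of $y'$ thus agree off $I$, differ by at most $\mu$ on $I$, and both solve $\Phi(b,\cdot)=0$. They coincide by the uniqueness in Step 3, applied with $v=0$.

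Near $y$ and near $y'$, the weights are constant and the residuals at $b_0,\dots,b_{k-1}$ are nonzero. So the map $y\mapsto(y_{I^c},\theta^1,\dots,\theta^k)$ is continuously differentiable near both points. The matrix $\partial\Phi/\partial b$ is block triangular with diagonal blocks $-H_\delta(b_j)$. The Jacobian determinant of the map therefore has modulus

$$\mathcal J=\frac{|\det(\partial\Phi/\partial y_I)|}{\prod_{j<k}\det H_\delta(b_j)}>0.$$

Split $\mathcal E$ into the finitely many pieces on which $I$ is constant. On each piece, $\Psi_v$ is locally a translation in these coordinates, by uniqueness. Its Jacobian determinant has modulus $\mathcal J(y)/\mathcal J(y')$.

By (A.7), the numerators of $\mathcal J(y)$ and $\mathcal J(y')$ have ratio $1+o(1)$. Each denominator $\delta+|r_i(b_j)|$ changes by a factor $1+O(\mu/s)$ between $y$ and $y'$, so the products of the determinants of $H_\delta$ also have ratio $1+o(1)$. Finally, (C.3) gives $\pi(y')/\pi(y)=1+O(km\mu)$. The change of variables formula now yields, for every measurable $\psi\ge0$,

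$$\int_{\mathcal E}\psi\{\Psi_v(y)\}\pi(y)\,dy\le2\int_{\Psi_v(\mathcal E)}\psi(y')\pi(y')\,dy'.\tag{A.8}$$

*Step 5: Averaging over the shift.* Let

$$\psi_v(y')=\sum_i\varphi\big(|y_i'-\mathbf Z_i^T\theta^k(y')+\mathbf Z_i^Tv|\big).$$

By (A.6), the indices in $I$ contribute nothing to $\sum_i\varphi\{|r_i(b_k)|\}$. The other times are not moved, and $\theta^k(y')=b_k+v$. Hence this sum is at most $\psi_v\{\Psi_v(y)\}$.

Let $\Omega'$ be the set of $y'$ for which, for all $\theta$ and all $t\ge s$, at most $M'Nt$ active observations have $|y_i'-\mathbf Z_i^T\theta|\le t$. For a suitable constant $M'$, Lemma A.1(a) and $\|y'-y\|_\infty\le\mu$ give $\Psi_v(\mathcal E)\subset\Omega'$ for every $v$. By (A.8),

$$\int_{\mathcal E}\sum_i\varphi\{|r_i(\theta^k)|\}\,\pi(y)\,dy\le2\int_{\Omega'}\psi_v(y')\pi(y')\,dy'.$$

The left side does not depend on $v$. Average the right side over $v$ uniform on $[-\xi,\xi]^m$. For $y'\in\Omega'$, only indices with $|y_i'-\mathbf Z_i^T\theta^k(y')|\le s+M\xi$ contribute, and there are at most $MN\xi$ of them. Since $|\mathbf Z_i|\ge c_0$, the density of $\mathbf Z_i^Tv$ is at most $M/\xi$. The average of $\psi_v(y')$ is thus at most $MN\int_0^s\varphi$. Integrating over the variables on which we conditioned completes the proof. □

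**Proof of Theorem 1.** By passing to subsequences, we may assume Case I or Case II. Let $J_k$ be the number of irregular steps among those with index $j<\min(k,k^*)$. We claim that, for any deterministic sequence $1\le k\le k_0$,

$$J_k=o_p(k).\tag{A.9}$$

In Case I there is nothing to prove. In Case II, Lemma A.4 with $\varphi=I_{[0,t_0]}$ gives

$$P\Big\{\mathcal E_j,\ \min_i|r_i(\theta^j)|<t_0\Big\}\le M\Lambda^{-3}.$$

Sum this over $j\le k_0$. With probability tending to one, $\Omega$ holds and no active residual is smaller than $t_0$ in modulus at any step $j\le\min(k^*,k_0)$. On that event, $\mathcal E_j$ holds for all such $j$.

Next apply Lemma A.4 with $\varphi(t)=t^{-1}I_{[t_0,s]}(t)$, whose integral is $7\log\Lambda$. Markov's inequality gives

$$P\Big\{\mathcal E_j,\ \min_i|r_i(\theta^j)|\ge t_0,\ D(\theta^j)>N\sqrt\Lambda\Big\}\le\frac{M\log\Lambda}{\sqrt\Lambda}.$$

Summing over $j<k$ and using Markov's inequality again proves (A.9).

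By Lemma A.2(d), a regular step before $k^*$ changes $\log|g_k|$ by $-\{1+o(1)\}/\ell$, and any step before $k^*$ changes it by $O(1/\ell)$. Since $|g_0|\asymp1$, $\ell\ge a\Lambda$ and $J_{k_0}=o_p(\Lambda^2)$,

$$\max_{k\le\min(k^*,k_0)}\big|\log|g_k|+k/\ell\big|=o_p(\Lambda).\tag{A.10}$$

Now $k_0/\ell\ge2\Lambda$, whereas $\log\varepsilon_1=-a\Lambda+o(\Lambda)$. So $k^*\le k_0$ with probability tending to one. Moreover $\log|g_{k^*}|=\log\varepsilon_1+O(1/\ell)$, and (A.10) gives

$$k^*=\{a+o_p(1)\}\ell\Lambda.$$

The second assertion of the theorem follows from Lemma A.2(c), because $N^a\varepsilon_1\to0$. For $k\le(1-\eta)a\ell\Lambda$, (A.10) gives $|g_k|\ge N^{-(1-\eta)a+o_p(1)}$ uniformly in $k$. The first assertion then follows from Lemma A.2(b). □

**Proof of Theorem 2.** With probability tending to one, $t\ell<k^*$. Iterate the vector recursion in Lemma A.2(d), and use $|g_k|\le M$. For $k\le t\ell$,

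$$|g_k-(1-1/\ell)^kg_0|\le M\big(t\eta_n'+J_{\lceil t\ell\rceil}/\ell\big).$$

The right side is $o_p(1)$ by (A.9). Finally, $(1-1/\ell)^k-e^{-k/\ell}\to0$ uniformly in $k$, and $g=-\nabla R+o(1)$ uniformly on $\Theta$. □

**Proof of Theorem 3.** (a) This is Case I, so $J_k=0$. The two preceding proofs then use only Lemmas A.1 and A.2. These require only (C.1)–(C.3), and they hold on $\Omega$ simultaneously for all $\theta^0\in\Theta_0$.

(b) Let $\mathcal T(\theta)=\theta+S_\delta(\theta)/H_\delta(\theta)$ be the MM map. It is continuous because $\delta>0$. On $[x_0,x_1]$ we have $-\nabla R\ge c$, so Lemma A.1(b,c) gives $\mathcal T(\theta)\ge\theta$ there. At an observation, $H_\delta(V_i)\ge1/\delta$ and $|S_\delta|\le2N$, so

$$\mathcal T(V_i)\le V_i+2N\delta.$$

The density is at least $c_0$ on $[x_0,x_1]$. Hence, for a large constant $M$ and with probability tending to one, every subinterval of length $M\Lambda/N$ contains an observation. Put $\kappa=2N\delta+M\Lambda/N$.

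Given $t\in[x_0+\kappa,x_1]$, choose $V_i\in[t-\kappa,t-2N\delta]$. Then $\mathcal T(V_i)\le t\le\mathcal T(t)$. By continuity, $\mathcal T(t')=t$ for some $t'\in[t-\kappa,t]$. Starting from $t=x_1$, this backward construction can be repeated $\lfloor(x_1-x_0)/\kappa\rfloor$ times within $[x_0,x_1]$. Its last point is the required starting value. □

**Proof of Theorem 4.** Work on $\Omega$. The function $R$ is Lipschitz, so $\Theta$ contains a ball of fixed radius about $\theta^*$. By Lemmas A.1(c) and A.2(b), $\widehat\theta-\theta^*\to0$. Hence the ball of radius $\varrho$ about $\widehat\theta$ lies in $\Theta$ if $\varrho$ is small.

Let $\theta$ lie in this ball, let $d=|\theta-\widehat\theta|$, and let $\theta^+$ be the image of $\theta$ under (4.1). Put $\alpha_n=\eta_n+(N\delta)^{-1}+\Lambda^{-1}$, which tends to zero. Lemma A.1(b,c,d) gives

$$\ell H_\delta(\theta)^{-1}S_\delta(\theta)=\{\Gamma(\theta)^{-1}+O(\alpha_n)\}\big\{-\Gamma(\widehat\theta,\theta)(\theta-\widehat\theta)+O(\alpha_nd+\varepsilon/\Lambda)\big\}.$$

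Since $\Gamma$ is Lipschitz,

$$|\theta^+-\widehat\theta|\le M\{(d+\alpha_n)d+\varepsilon/\Lambda\}.$$

Choose $\varrho$ with $M\varrho\le1/4$. The right side is then at most $d/2+M\varepsilon/\Lambda$. So the iterates stay in the ball, and $d\le\alpha_n$ after $O(\log\Lambda)$ steps. From then on, $|\theta^+-\widehat\theta|\le2M\alpha_nd+M\varepsilon/\Lambda$. A further $O\{\Lambda/\log(1/\alpha_n)\}=o(\Lambda)$ steps bring $d$ below $\varepsilon$, where it stays. □

## References

Beck, A., 2015. On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. SIAM J. Optim. 25, 185–209.

Boucheron, S., Bousquet, O., Lugosi, G., 2005. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. 9, 323–375.

Chen, X., Liu, W., Zhang, Y., 2019. Quantile regression under memory constraint. Ann. Statist. 47, 3244–3273.

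Cheng, Y., Kuk, A.Y.C., 2024. MM algorithms for statistical estimation in quantile regression. arXiv:2407.12348.

Daubechies, I., DeVore, R., Fornasier, M., Güntürk, C.S., 2010. Iteratively reweighted least squares minimization for sparse recovery. Comm. Pure Appl. Math. 63, 1–38.

De Backer, M., El Ghouch, A., Van Keilegom, I., 2019. An adapted loss function for censored quantile regression. J. Amer. Statist. Assoc. 114, 1126–1137.

Ene, A., Vladu, A., 2019. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. In: Proceedings of the 36th International Conference on Machine Learning.

Heng, Q., Zhou, H., Lange, K., 2025. Tactics for improving least squares estimation. arXiv:2501.02475.

Hunter, D.R., Lange, K., 2000. Quantile regression via an MM algorithm. J. Comput. Graph. Statist. 9, 60–77.

Koenker, R., Bassett, G., 1978. Regression quantiles. Econometrica 46, 33–50.

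Kümmerle, C., Mayrink Verdun, C., Stöger, D., 2021. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. In: Advances in Neural Information Processing Systems 34.

Mukhoty, B., Gopakumar, G., Jain, P., Kar, P., 2019. Globally-convergent iteratively reweighted least squares for robust regression problems. In: Proceedings of the 22nd International Conference on Artificial Intelligence and Statistics.

Osborne, M.R., 1985. Finite Algorithms in Optimization and Data Analysis. Wiley, Chichester.

Peng, L., Kümmerle, C., Vidal, R., 2022. Global linear and local superlinear convergence of IRLS for non-smooth robust regression. In: Advances in Neural Information Processing Systems 35.

Pietrosanu, M., Gao, J., Kong, L., Jiang, B., Niu, D., 2021. Advanced algorithms for penalized quantile and composite quantile regression. Comput. Statist. 36, 333–346.

Portnoy, S., Koenker, R., 1997. The Gaussian hare and the Laplacian tortoise: computability of squared-error versus absolute-error estimators. Statist. Sci. 12, 279–300.

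Schlossmacher, E.J., 1973. An iterative technique for absolute deviations curve fitting. J. Amer. Statist. Assoc. 68, 857–859.

Spielman, D.A., Teng, S.-H., 2004. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM 51, 385–463.

Straszak, D., Vishnoi, N.K., 2022. Iteratively reweighted least squares and slime mold dynamics: connection and convergence. Math. Program. 194, 685–717.

Wegner, F., 1981. Bounds on the density of states in disordered systems. Z. Phys. B 44, 9–15.

Xie, S., Wan, A.T.K., Zhou, Y., 2015. Quantile regression methods with varying-coefficient models for censored data. Comput. Statist. Data Anal. 88, 154–172.
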